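# Which Kernel Score Estimators Have a Potential? A Classification of Kernels and Losses, and Exponential Kernel Score Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Score Estimation (KSE) learns the score of a simulator by regression on small parameter displacements, and an InferoStatic Network (ISN) models that score as a gradient. We ask when the two fit together, that is, when the field learned by KSE is a gradient for every model. For two or more parameters we classify all parameter-independent kernels and smooth convex losses with this property. There are exactly two families: denoising score matching, and a family whose potentials are Moreau envelopes. The delta kernel recommended for KSE fails with every such loss. We then show that exactly one rule, up to its covariance, has the gradient property and is unbiased for Gaussian likelihoods, even if the kernel and loss may vary with the parameter. It combines a Gaussian kernel with the loss $e^{-\hat s\cdot\epsilon}$. After centring, this loss also returns the exact score of any natural exponential family at any kernel width.

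## 1 Introduction

Let $p(x;\theta)$ be a model with parameter $\theta\in\mathbb R^d$ that can be sampled but not evaluated. Kong, Matchev, Mrenna and Shyamsundar [1] introduced two tools for learning its score $\nabla_\theta\ln p$. The ISN is an architecture, which writes the estimate as $\hat s=\nabla_\theta\hat\varphi(x,\theta)$. KSE is a training method, which samples

$$\theta\sim\pi,\qquad \epsilon\sim K_\theta,\qquad x\sim p(\cdot\,;\theta+\epsilon),\tag{1}$$

and fits $\hat s(x,\theta)$ by least squares to a function $y(\epsilon)$. A bias–variance argument in [1] favours the delta kernel, which is uniform on the corners $\{\pm\lambda\}^d$, with the linear target $y=\epsilon/\lambda^2$.

The experiments in [1] use the two tools together. The true score is a gradient, but at finite width KSE learns a different field, which may have a curl. In this paper we determine which kernels and losses avoid this. We take $d\ge2$ throughout, since every field is a gradient when $d=1$.

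### 1.1 Uses of a Curl-Free Target

**Consistency between architectures.** An unrestricted ISN and an unrestricted direct network have the same optimum only if the learned field is a gradient. Otherwise the best potential depends on the training prior $\pi$ (Section 2.1).

**Likelihood ratios.** Integrating a learned score between two parameter values gives a path-independent likelihood ratio only when the curl vanishes.

**Parameter estimation.** A curl-free score estimate, summed over the data, is the gradient of an objective that can be maximized.

### 1.2 Related Techniques and New Contributions

| Kernel and loss | Gradient for every model | Exact for Gaussian likelihoods |
|---|---|---|
| Delta kernel, squared error [1] | no | no |
| Delta kernel, exponential loss | no | yes |
| Smooth kernel $k$, squared error on $-\nabla\ln k$ [2] | yes | no |
| Other envelope rules (Section 2.3) | yes | no |
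| Gaussian kernel, exponential loss (Section 3) | yes | yes |

*Table 1: Training rules compared in this paper.*

That regression on $-\nabla\ln k$ learns a gradient is the principle of denoising score matching [2] and of Tweedie's formula [3]. It was applied to simulators in [4,5]. The closest converse we know is due to Gribonval and Nikolova [6]. They fix the squared error and the linear target, and show that for additive noise with a positive continuous density in $d\ge2$, the posterior mean is a proximal map for every prior only if the noise is white and Gaussian. We allow arbitrary smooth convex losses and possibly singular kernels.

The potential learned by our distinguished rule has appeared elsewhere. Up to sign and scale, it is the implicit regularizer of the Gaussian posterior-mean denoiser [7], whose envelope form is given in [8]. Liang, Wen and Lu [9] record that its gradient is a posterior average of the true score and is exact for Gaussians. In field theory it is the effective average action [10]. Related exponential objectives occur in interaction screening [11] and in local likelihood density estimation [12].

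We study losses that see a single value of $\hat s$. Methods that use derivatives of $\hat s$ [13], or values of the potential at two points [1], can avoid smoothing bias and lie outside this class. Our contributions are as follows.

1. In Section 2 we classify the parameter-independent rules that always learn a gradient (Theorem 1).
2. In Section 3 we prove that one rule alone is also exact for Gaussian likelihoods (Theorem 2). We call it **Exponential Kernel Score Estimation** (EKSE).
3. In Section 4 we extend EKSE to bounded parameter regions, prove exactness for exponential families, and bound the bias in general (Theorem 3).

Section 5 works out two examples and Section 6 concludes. The proofs are in the appendices.

## 2 Methodology: Conservative Training Rules

### 2.1 Intuition and Motivation

Fix $x$, and write $L(\theta)=p(x;\theta)$ and $\ell=\ln L$. A *rule* is a probability kernel $K_\theta$ together with a loss $\mathcal L_\theta(s,\epsilon)$ for the prediction $s\in\mathbb R^d$. Under (1), an unrestricted network minimizes the local risk at each input, and so learns the *target* $\omega_L$:

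$$R_L(\theta,s)=\int\mathcal L_\theta(s,\epsilon)\,L(\theta+\epsilon)\,K_\theta(d\epsilon),\qquad \omega_L(\theta)=\arg\min_sR_L(\theta,s).\tag{2}$$

An ISN instead minimizes $\int\pi(\theta)R_L(\theta,\nabla\varphi(\theta))\,d\theta$. If $\nabla\varphi=\omega_L$, then $\varphi$ is optimal for every prior. If $\nabla\varphi(\theta_0)\ne\omega_L(\theta_0)$, then by continuity the linear potential with slope $\omega_L(\theta_0)$ does strictly better for any prior concentrated near $\theta_0$. So a single potential is optimal for all priors exactly when $\omega_L$ is a gradient.

### 2.2 Setup

A *profile* is a smooth positive function $L$ on $\mathbb R^d$ such that $L$ and each of its derivatives grow at most exponentially. Every profile is proportional to a likelihood, for instance that of $x\sim\mathcal N(0,L(\theta)^{-2})$ at $x=0$. All rules are assumed to satisfy the following conditions.

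- **(A1)** The loss is smooth and convex in $s$, and $\int\partial_s^2\mathcal L_\theta\,dK_\theta\succ0$ for all $\theta,s$.
- **(A2)** For each $\theta$, $c$ and multi-index $\alpha$, the function $|\partial_s^\alpha\mathcal L_\theta|e^{c|\epsilon|}$ has a $K_\theta$-integrable bound, locally uniformly in $s$.
- **(A3)** The following transform is jointly smooth:

$$F(\theta,s,a)=\int\partial_s\mathcal L_\theta(s,\epsilon)\,e^{a\cdot\epsilon}\,K_\theta(d\epsilon).\tag{3}$$

By (A1), $\partial_s^2R_L\succ0$, so the target is unique wherever it exists. We use four definitions.

- A rule is **conservative** if, for every profile, $\omega_L$ is locally a gradient on the interior of its domain.
- A rule is **constant** if $K$ and $\mathcal L$ do not depend on $\theta$. In that case (A3) is automatic.
- A constant rule is **calibrated** if the target $\tau(a)$ of $L=e^{a\cdot\theta}$ exists for all $a$, and $\tau(a)=a+o(|a|)$ as $a\to0$. The normalization of the regression target in [1] guarantees this.
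- Two rules are **equivalent** if their measures $\partial_s\mathcal L_\theta(s,\cdot)K_\theta$ agree up to a positive factor depending only on $\theta$. Equivalent rules have the same targets. Examples are importance reweighting and adding a term free of $s$.

### 2.3 The Classification

For a density $k$, let $\bar L(\theta)=\int k(\epsilon)L(\theta+\epsilon)\,d\epsilon$.

**Theorem 1.** *A calibrated constant rule is conservative if and only if there are a matrix $G\succ0$, a number $t\ge0$, and a probability density $k$ of bounded variation with all exponential moments, such that with $T=tG$ and for every $s$,*

$$\boxed{\ \partial_s\mathcal L(s,\epsilon)\,K(d\epsilon)=e^{s^\top Ts/2}\;G\,\big(s\,k+\nabla k\big)(\epsilon+Ts)\ }\tag{4}$$

*as measures in $\epsilon$. There are two cases.*

***Type I*** *($t=0$). The target is $\nabla\ln\bar L$. If $k$ is smooth and positive, the rule is equivalent to*

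$$K=k,\qquad \mathcal L=\tfrac12(s+\nabla\ln k)^\top G\,(s+\nabla\ln k).$$

***Type II*** *($t>0$). The density $k$ is positive, the function $\ln k(\epsilon)+\frac12\epsilon^\top T^{-1}\epsilon$ is convex, and the rule is equivalent to*

$$K=k,\qquad \mathcal L(s,\epsilon)=e^{s^\top Ts/2}\,\frac{k(\epsilon+Ts)}{k(\epsilon)}.\tag{5}$$

*The target is the gradient of the Moreau envelope*

$$\varphi(\theta)=\min_s\Big[\ln\bar L(\theta-Ts)+\tfrac12s^\top Ts\Big].\tag{6}$$

Type II is a large family. For example, $k$ may be any finite mixture of Gaussians whose covariances dominate $T$. No rule mixes the two types across directions, because $T$ is either zero or positive definite.

**Corollary 1.** *Consider calibrated constant rules.*

*(a) If $K$ is singular with respect to Lebesgue measure, no loss makes the rule conservative. This includes the delta kernel and uniform distributions on spheres.*

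*(b) The loss $\frac12|s-y(\epsilon)|^2$ is conservative if and only if $\nabla K=-yK$ as distributions. For the linear target $y_i=\epsilon_i/\sigma_i^2$, this means that $K=\mathcal N(0,\operatorname{diag}\sigma_i^2)$.*

Theorem 1 also applies to denoising, where $L$ is the data density. By dominated convergence, a nonzero curl survives multiplication of $L$ by $e^{-\delta|\theta|^2}$ for small $\delta$. Restricting to integrable profiles therefore changes nothing.

## 3 Methodology: Exponential Kernel Score Estimation

### 3.1 Intuition and Motivation

The matrix $T$ can be used to cancel bias. Scale a conservative rule to width $\lambda$, using the law of $\lambda\epsilon$ and the loss $\mathcal L(\lambda s,\epsilon/\lambda)$.

**Corollary 2.** *Suppose that $k$ in Theorem 1 is centred, with covariance $\Sigma_k$. As $\lambda\to0$,*

$$\omega_L-\nabla\ell=\lambda^2\Big[\tfrac12\nabla\operatorname{tr}(\Sigma_k\nabla^2\ell)+\nabla^2\ell\,(\Sigma_k-T)\nabla\ell\Big]+O(\lambda^3).\tag{7}$$

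*Moreover, $\Sigma_k=T$ holds only for $k=\mathcal N(0,T)$.*

The second term in (7) grows with the score and is present even for a quadratic log-likelihood. No type I rule removes it. For $k=\mathcal N(0,T)$, the loss (5) simplifies to $e^{-s\cdot\epsilon}$.

### 3.2 Uniqueness

A rule is **exact for Gaussians** if $\omega_L=\nabla\ell$ whenever $\ell$ is a strictly concave quadratic. Ref. [1] allows the kernel and target to vary with $\theta$, and the next theorem covers that freedom.

**Theorem 2.** *A rule, constant or not, is conservative and exact for Gaussians if and only if it is equivalent to*

$$\boxed{\ K_\theta=\mathcal N(0,\Sigma),\qquad \mathcal L_\theta(s,\epsilon)=e^{-s\cdot\epsilon}\ }\tag{8}$$

*for one matrix $\Sigma\succ0$ that does not depend on $\theta$.*

EKSE thus consists of sampling (1) with a Gaussian kernel and minimizing the average of $\exp[-\epsilon\cdot\nabla_\theta\hat\varphi(x,\theta)]$. Like KSE, it needs no latent information from the simulator.

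## 4 Methodology: Bounded Regions and Bias

A Gaussian kernel cannot be used on a bounded parameter region, but the exponential loss can.

**Setup.** Let $\nu$ be a nondegenerate Gaussian, or a compactly supported probability measure not contained in a hyperplane. Let $\Omega$ be the interior of the convex hull of its support. Let $L$ be positive and continuous on that support, with at most exponential growth. Define

$$\Lambda(\eta)=\ln\int e^{\eta\cdot\theta'}\nu(d\theta'),\qquad \Lambda_L(\eta)=\ln\int e^{\eta\cdot\theta'}L(\theta')\,\nu(d\theta'),$$

and denote Legendre transforms by a star. For $\theta\in\Omega$, draw $\theta'$ from the exponential tilt of $\nu$ that has mean $\theta$, and let $K_\theta$ be the law of $\theta'-\theta$. A Gaussian $\nu$ gives the kernel in (8).

**Theorem 3.** *Use this kernel with the loss $e^{-s\cdot\epsilon}$.*

*(a) The target exists on $\Omega$ and equals $\nabla(\Lambda^*-\Lambda_L^*)$.*

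*(b) Let $p(x;\theta)=p_0(x)e^{\theta\cdot\xi(x)-\Psi(\theta)}$, where the interior of the natural parameter space contains the convex hull of the support of $\nu$. Write $\omega(x,\theta)$ for the target. Then, whatever the width of the kernel,*

$$\omega(x,\theta)-\mathrm E_{x'\sim p(\cdot\,;\theta)}\,\omega(x',\theta)=\nabla_\theta\ln p(x;\theta).\tag{9}$$

*(c) Let $K_\theta=\mathcal N(0,\lambda^2I)$. Suppose that $\nabla^2\ell\preceq\beta I$ with $\beta\lambda^2<1$, and that $\nabla^2\ell$ is $M$-Lipschitz in operator norm. Then at every $\theta$,*

$$|\omega_L-\nabla\ell|\le\frac{M\,d\,\lambda^2}{2(1-\beta\lambda^2)}.\tag{10}$$

The centring in (9) is the debiasing step of [13], and it requires only simulations at $\theta$.

For Gaussian squared-error training, Ref. [4] assumes a Lipschitz score and bounds the mean bias by a quantity that is linear in the width and contains a likelihood-ratio factor. Bound (10) uses one more derivative. It is quadratic in the width, pointwise, and independent of the size of the score. By Theorem 2, no other conservative rule admits a bound that vanishes with $M$.

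**The cost in variance.** Take a Gaussian profile with Hessian $-H$ and score $s$ at $\theta$, and put $V=(\lambda^{-2}I+H)^{-1}$. Given $(x,\theta)$, we have $\epsilon\sim\mathcal N(Vs,V)$. Hence

$$\mathrm E[\epsilon\epsilon^\top e^{-s\cdot\epsilon}]=e^{-s^\top Vs/2}\,V,\qquad \mathrm E[\epsilon\epsilon^\top e^{-2s\cdot\epsilon}]=V+Vss^\top V,$$

and the sandwich covariance of the local minimizer is $e^{s^\top Vs}(V^{-1}+ss^\top)$. For small $\lambda$ this is $\lambda^{-2}I+O(1)$, as for KSE. It grows exponentially once $s^\top Vs$ is large.

In that regime one can train a type I Gaussian ISN and apply (6) afterwards, with $T=\lambda^2I$. The population result is the same, and taking the envelope cannot increase a uniform error in the potential.

## 5 Examples

**Gaussian location model.** Let $x\sim\mathcal N(\theta,I)$, with true score $z=x-\theta$. Direct integration gives the following targets.

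| Rule of width $\lambda$ | Component $i$ of the target |
|---|---|
| Delta kernel, squared error | $\tanh(\lambda z_i)/\lambda$ |
| Gaussian kernel, squared error | $z_i/(1+\lambda^2)$ |
| EKSE | $z_i$ |

**Dirichlet model.** This is the three-parameter benchmark of [1]. With subscripts on $L$ and $\ell$ denoting derivatives, Taylor expansion of the delta-kernel target gives

$$\omega_i=\partial_i\ln\!\big(L+\tfrac{\lambda^2}2\Delta L\big)-\tfrac{\lambda^2}3\,L_{iii}/L+O(\lambda^4).$$

We have $L_{iii}/L=\ell_{iii}+3\ell_i\ell_{ii}+\ell_i^3$. All mixed derivatives of $\ell$ come from $\ln\Gamma(\theta_+)$, where $\theta_+=\theta_1+\theta_2+\theta_3$. At $\theta_1=\theta_2$ this yields

$$\partial_2\omega_1-\partial_1\omega_2=-\lambda^2\ln\frac{x_1}{x_2}\,\Big[(\ln\Gamma)''(\theta_+)\,(\ell_1+\ell_2)+(\ln\Gamma)'''(\theta_+)\Big]+O(\lambda^4).$$

The leading coefficient is nonzero for almost every $x$. So the curl is already present in the benchmark.

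To remove it on a box $(b_0,b_1)^3$ with $b_0>0$, draw independent

$$J_i\sim\operatorname{Binomial}\Big(n,\frac{\theta_i-b_0}{b_1-b_0}\Big),\qquad \theta_i'=b_0+(b_1-b_0)\frac{J_i}{n},$$

and use the exponential loss. By Theorem 3, the target is a gradient, and after centring it is the exact Dirichlet score for every $n\ge1$. For $n=1$ and $\theta$ at the centre of the box, this kernel is the delta kernel. It escapes Corollary 1(a) because it keeps the atoms $\theta'$ fixed and changes their weights as $\theta$ moves.

## 6 Conclusions and Outlook

Requiring a kernel score estimator to have a potential is very restrictive. Among constant rules it leaves denoising score matching and the envelope rules (5). Adding exactness for Gaussian likelihoods leaves only EKSE, even among parameter-dependent rules.

These results concern population targets, and we have not trained networks. Two classification problems remain open: nonconvex losses, and parameter-dependent conservative rules that are not exact for Gaussians. Section 4 shows that the second class contains useful members.

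## Appendix A: Three Lemmas

We write $u\parallel v$ when $uv^\top$ is symmetric. A matrix is *scalar* if it is a multiple of $I$. Since $d\ge2$, a scalar matrix of rank at most one is zero.

**Lemma 1.**

*(a) If $Xv\parallel v$ for all $v$, then $X$ is scalar.*

*(b) If a smooth map $h:\mathbb R^d\to\mathbb R^d$ has Jacobian $c(\cdot)I$, then $c$ is constant.*

*(c) If $n(u)\parallel u$ for all $u$, and $n$ is smooth in $u$ and any further variables, then $n=\kappa u$ for a smooth scalar function $\kappa$.*

*Proof.* For (a), every nonzero vector is an eigenvector. For (b), take $i\ne j$ and note that $\partial_jc=\partial_j\partial_ih_i=\partial_i\partial_jh_i=0$. For (c), the identity $n_1u_j=n_ju_1$ makes $n_1$ vanish on $\{u_1=0\}$. So $\kappa=n_1/u_1$ extends smoothly, and $n_j=\kappa u_j$. ∎

Below, $\mu$ denotes a finitely supported positive measure with $\int u\,d\mu=0$. We write $|\mu|$ for its mass and $C(\mu)=\int uu^\top d\mu$.

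**Lemma 2.** *Let a rule be conservative. Suppose that, near a given $(\theta,s)$ and for $a-s$ in an open ball about $0$,*

$$F=e^{f(\theta,s,a)}\,G(\theta,s)\,(s-a),$$

*where $f$ and $G$ are smooth and $G$ is invertible. Then for every $\mu$ supported in that ball, the matrix*

$$\Big(\int u\,(u+\nabla_\theta f)^\top d\mu\Big)\Big(|\mu|I-\int\nabla_sf\;u^\top d\mu\Big)\tag{11}$$

*is symmetric. The derivatives are taken at fixed $a$ and evaluated at $a=s+u$.*

*Proof.* Call the given point $(\theta_0,s_0)$. Write $\mu=\sum_jc_j\delta_{u_j}$, and put $a_j=s_0+u_j$ and $f_j=f(\theta_0,s_0,a_j)$. For the profile $L(\theta)=\sum_jc_je^{-f_j+a_j\cdot(\theta-\theta_0)}$,

$$G^{-1}\partial_sR_L=\sum_jc_j\,(s-a_j)\,e^{f(\theta,s,a_j)-f_j+a_j\cdot(\theta-\theta_0)}.$$

This vanishes at $(\theta_0,s_0)$. Its Jacobians there, in $s$ and in $\theta$, are $P$ and $-S$, where

$$P=|\mu|I-\int u\,\nabla_sf^\top d\mu,\qquad S=\int u\,(u+\nabla_\theta f)^\top d\mu.$$

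The matrix $P=G^{-1}\partial_s^2R_L$ is invertible. By the implicit function theorem, $\omega_L$ exists near $\theta_0$ and has Jacobian $P^{-1}S$ at $\theta_0$. This Jacobian is symmetric, and hence so is $P(P^{-1}S)P^\top=SP^\top$. ∎

**Lemma 3.** *Let $b$ be a smooth vector field on a ball about $0$, and put $B(\mu)=\int b(u)u^\top d\mu$. If $C(\mu)B(\mu)$ is symmetric for all $\mu$ supported in the ball, then $b(u)=b(0)+Hu$ with $H$ symmetric. If $b$ is odd, it suffices to assume this for $\mu$ invariant under $u\mapsto-u$.*

*Proof.* Applying the hypothesis to $\mu$, $\mu'$ and $\mu+\mu'$ shows that $C(\mu)B(\mu')+C(\mu')B(\mu)$ is symmetric. Take $\mu'=(\delta_{\eta v}+\delta_{-\eta v})/(2\eta^2)$ and let $\eta\to0$. With $H=Db(0)$, we find that

$$C(\mu)Hvv^\top+vv^\top B(\mu)\quad\text{is symmetric for all }v.\tag{12}$$

The same limit for $\mu$, in a direction $w$, shows that $(w^\top Hv)\,wv^\top+(v^\top Hw)\,vw^\top$ is symmetric. Thus $H=H^\top$.

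Now subtract the symmetric matrix $C(\mu)Hvv^\top+vv^\top HC(\mu)$ from (12). Lemma 1(a) shows that

$$B(\mu)-HC(\mu)=\int\tilde b(u)\,u^\top d\mu,\qquad \tilde b(u)=b(u)-b(0)-Hu,$$

is scalar. For $\mu=\delta_u+\eta^{-1}\delta_{-\eta u}$ this matrix is $[\tilde b(u)-\tilde b(-\eta u)]u^\top$. It has rank at most one, so it vanishes. Letting $\eta\to0$ gives $\tilde b(u)=0$. In the odd case, take $\eta=1$ instead. ∎

## Appendix B: Derivation of the Classification

### Proof of Theorem 1

**Sufficiency.** From (4) and integration by parts,

$$\partial_sR_L=e^{s^\top Ts/2}\,G\,(s\bar L-\nabla\bar L)(\theta-Ts).$$

The target therefore satisfies

$$\omega_L(\theta)=\nabla\ln\bar L\big(\theta-T\omega_L(\theta)\big),\tag{13}$$

and it is smooth by the implicit function theorem. For $t=0$ it equals $\nabla\ln\bar L$.

For $t>0$, the right side of (4) is $t^{-1}\partial_s[e^{s^\top Ts/2}k(\epsilon+Ts)]$. Thus $\omega_L$ minimizes $e^{s^\top Ts/2}\bar L(\theta-Ts)$. Differentiating (6) and using (13) gives $\nabla\varphi=\omega_L$.

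We now prove necessity, omitting $\theta$ from $F$.

**Step 1: two exponentials fix the direction of $F$.** For $a\ne a'$ and $q\in[0,1]$, let $\gamma(q)$ solve

$$(1-q)F(s,a)+qF(s,a')=0.$$

The risks of the two exponentials are strictly convex and have minimizers, so they are coercive. Hence $\gamma$ exists, is smooth, and runs from $\tau(a)$ to $\tau(a')$.

The target of $L=e^{a\cdot\theta}+e^{a'\cdot\theta}$ is $\gamma(q(\theta))$, where $q=e^{a'\cdot\theta}/L$. Its Jacobian is $q(1-q)\,\gamma'(q)(a'-a)^\top$, so $\gamma'\parallel a'-a$. In particular $\tau(a')-\tau(a)\parallel a'-a$. The map $\tau$ is smooth by the implicit function theorem. Letting $a'\to a$ and applying Lemma 1(a,b) gives $D\tau=cI$ with $c$ constant. Calibration then gives $\tau(a)=a$.

It follows that $\gamma$ covers the segment from $a$ to $a'$. For $s$ strictly inside that segment, $F(s,a)$ and $F(s,a')$ are nonzero and point in opposite directions.

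Put $G(s)=\partial_sF(s,a)|_{a=s}\succ0$. Since $F(s,s)=0$,

$$F(s,s-\eta u)=\eta\,G(s)u+O(\eta^2).$$

Take $a=s+u$ and $a'=s-\eta u$, and let $\eta\downarrow0$. This shows that $F(s,s+u)$ is a positive multiple of $-G(s)u$. By Lemma 1(c),

$$F(s,a)=e^{f(s,a)}\,G(s)(s-a),\qquad f\text{ smooth},\quad f(s,s)=0.$$

**Step 2: the variables separate.** Apply Lemma 2 with $\nabla_\theta f=0$, and then Lemma 3 with $b(u)=\nabla_sf(s,s+u)$. We find that $\nabla_sf$ is affine in $a$, with a symmetric linear part that we call $-T(s)$. Integrating from $s=0$ gives

$$f(s,a)=f(0,a)+g(s)-a\cdot h(s),\qquad g(0)=0,\quad h(0)=0,\quad Dh=T.$$

Absorb $e^g$ into $G$ and set $\kappa(a)=e^{f(0,a)}$, so that $\kappa(0)=1$. Then

$$F(s,a)=\kappa(a)\,e^{-a\cdot h(s)}\,G(s)(s-a).$$

**Step 3: convexity determines $G$ and $h$.** With $w=s-a$, differentiation gives

$$\partial_sF=\kappa\,e^{-a\cdot h}\big[G+A(w)+Gw(Tw)^\top\big],$$

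where

$$A(w)_{ik}=\sum_jA_{ijk}w_j,\qquad A_{ijk}=\partial_kG_{ij}-G_{ij}\,(Ts)_k.$$

For fixed $s$, the bracket is symmetric and positive definite for every $w$. Each of its homogeneous parts in $w$ is therefore symmetric.

The quadratic part gives $Tw\parallel Gw$, so $T=\rho G$ by Lemma 1(a). Positivity at large $w$ gives $\rho\ge0$.

The linear part makes $A_{ijk}$ symmetric in $(i,k)$. It is also symmetric in $(i,j)$, so it is a symmetric tensor. If $v\ne0$ and $v^\top Gw=0$, positivity along the line $rw$ gives

$$v^\top Gv+rA(v,v,w)>0\qquad\text{for all real }r.$$

Thus $A(v,v,w)=0$. The cubic form $A(v,v,v)$ is consequently constant on the connected ellipsoid $v^\top Gv=1$. It is also odd, so it vanishes, and $A=0$.

Hence $\partial_kG=(Ts)_kG$. Solving this along rays from the origin gives $G(s)=\sigma(s)G(0)$, where $\sigma>0$ and $\nabla\ln\sigma=T(s)s$. Now $Dh=\rho\sigma\,G(0)$, and Lemma 1(b), applied to $G(0)^{-1}h$, shows that $\rho\sigma$ is a constant $t\ge0$. Renaming $G(0)$ as $G$, we obtain $T=tG$ and

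$$F(s,a)=\kappa(a)\,e^{s^\top Ts/2-a^\top Ts}\,G(s-a).\tag{14}$$

**Step 4: inverting the transform.** Choose $v$ with $v^\top Gv=1$, and put $s=rv$. The function $a\mapsto v^\top\partial_sF\,v$ is the Laplace transform of the positive measure $(v^\top\partial_s^2\mathcal L\,v)K$. After translating and normalizing this measure, (14) shows that

$$\kappa(a)\,\frac{1+t(r-v^\top Ga)^2}{1+tr^2}$$

is a moment generating function. It converges to $\kappa(a)$ for every $a$ as $r\to\infty$. By the continuity theorem for moment generating functions, $\kappa$ is the transform of a probability measure $k$, which has all exponential moments.

The distribution $\nabla k$ has transform $-a\kappa(a)=G^{-1}F(0,a)$. Continuing to imaginary $a$ and using uniqueness of Fourier transforms gives $\nabla k=G^{-1}\partial_s\mathcal L(0,\cdot)K$, which is a finite measure. The mollifications of $k$ are then bounded in $W^{1,1}$, and hence in $L^{d/(d-1)}$. So $k$ has a density of bounded variation. Both sides of (4) have transform (14), which proves (4).

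**Step 5: the shape of $k$ when $t>0$.** Convolve (4) in $\epsilon$ with $\mathcal N(0,\eta I)$, and let $k_\eta>0$ be the smoothed density. Convexity of the loss makes $s\mapsto e^{s^\top Ts/2}k_\eta(\epsilon+Ts)$ convex for every $\epsilon$.

Substitute $z=\epsilon+Ts$, and put $\chi_\eta(z)=\ln k_\eta(z)+\frac12z^\top T^{-1}z$. Then $e^{\chi_\eta(z)-c\cdot z}$ is convex in $z$ for every $c$. Choosing $c=\nabla\chi_\eta(z)$ at each point gives $\nabla^2\chi_\eta\succeq0$.

As $\eta\to0$, the convex functions $e^{\chi_\eta}$ converge almost everywhere to $k(z)e^{z^\top T^{-1}z/2}$. Convex functions that have finite limits on a dense set converge locally uniformly [14, Theorem 10.8]. The limit is therefore log-convex. A finite log-convex function on $\mathbb R^d$ that vanishes at one point vanishes everywhere, so $k>0$. ∎

### Proof of Corollary 1

(a) If $K$ is singular, the left side of (4) is singular for every $s$. In type I, its values at $s$ and at $0$ differ by $Gs\,k$, which is absolutely continuous and nonzero for $s\ne0$. In type II, $k$ is locally Lipschitz, so the right side of (4) is itself absolutely continuous and nonzero. Both cases are contradictions.

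(b) For the squared error, $\partial_sF=I\int e^{a\cdot\epsilon}dK$ is scalar for all $s$ and $a$. Comparison with (14) forces $t=0$, $G=I$ and $k=K$. Equation (4) then reads $\nabla K=-yK$, and this identity conversely implies (4). For linear $y$, it says that $Ke^{\sum_i\epsilon_i^2/(2\sigma_i^2)}$ is constant. ∎

### Proof of Corollary 2

Scaling replaces $k$ by the law of $\lambda\epsilon$, and $T$ by $\lambda^2T$. Taylor's theorem gives

$$\ln\bar L=\ell+\tfrac{\lambda^2}2\big[\operatorname{tr}(\Sigma_k\nabla^2\ell)+\nabla\ell^\top\Sigma_k\nabla\ell\big]+O(\lambda^3),$$

and the expansion may be differentiated in $\theta$. Solving (13) by the implicit function theorem yields (7).

If $\Sigma_k=T$, the rule is of type II, so $\chi=\ln k+\frac12z^\top T^{-1}z$ is convex. Integration by parts gives

$$\mathrm E_k[z\cdot\nabla\chi]=\operatorname{tr}(T^{-1}\Sigma_k)-d=0.$$

For a subgradient $c$ of $\chi$ at $0$, we have almost everywhere

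$$z\cdot\nabla\chi(z)-c\cdot z\ \ge\ \chi(z)-\chi(0)-c\cdot z\ \ge\ 0.$$

The left side has mean zero, so $\chi$ is affine. Since $k$ is centred, $k=\mathcal N(0,T)$. ∎

## Appendix C: Proof of Theorem 2

**Sufficiency.** Rule (8) has the form (5), so it is conservative. For a Gaussian profile and $s=\nabla\ell(\theta)$, the measure $e^{-s\cdot\epsilon}L(\theta+\epsilon)K(d\epsilon)$ is symmetric about $0$. Thus $\partial_sR_L=0$, and the rule is exact.

We now prove necessity.

**Step 1: exactness makes $F$ odd.** Fix $\theta$ and $s$, and let $m(d\epsilon)=\partial_s\mathcal L_\theta(s,\epsilon)\,e^{s\cdot\epsilon}K_\theta(d\epsilon)$. Exactness says that

$$\int e^{-\epsilon^\top H\epsilon/2}\,dm=0\qquad\text{for every }H\succ0.$$

By dominated convergence this also holds for $H=r\,uu^\top$ with $r\ge0$. Differentiating at $r=0^+$ shows that $\int(u\cdot\epsilon)^{2j}dm=0$ for all $j\ge0$. Hence $F(\theta,s,s+u)=\int e^{u\cdot\epsilon}dm$ is odd in $u$. In particular $F(\theta,s,s)=0$. Define

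$$G(\theta,s)=\partial_sF|_{a=s}\succ0,\qquad n(\theta,s,u)=-G^{-1}F(\theta,s,s+u)=u+O(|u|^3).$$

**Step 2: the direction of $F$.** By the implicit function theorem, the profile $e^{s\cdot\theta}+\delta e^{(s+u)\cdot\theta}$ has target

$$s+\delta\,e^{u\cdot\theta}\,n(\theta,s,u)+O(\delta^2),$$

locally in $C^1$ as a function of $\theta$. Therefore $nu^\top+\partial_\theta n$ is symmetric. The first term is even in $u$ and the second is odd, so each is symmetric.

Lemma 1(c) now gives $n=\kappa u$, where $\kappa$ is smooth, even in $u$, and equal to $1$ at $u=0$. Symmetry of $\partial_\theta n$ gives $\nabla_\theta\kappa\parallel u$.

**Step 3: $\kappa$ is Gaussian.** Near $u=0$, put $g=\ln\kappa$. Lemma 2 applies with $f(\theta,s,a)=g(\theta,s,a-s)$, for which $\nabla_sf=\nabla_sg-\nabla_ug$.

If $\mu$ is invariant under $u\mapsto-u$, the even functions $\nabla_\theta g$ and $\nabla_sg$ contribute nothing to (11). Thus $C(\mu)\int\nabla_ug\;u^\top d\mu$ is symmetric. The odd case of Lemma 3 gives $g=\frac12u^\top\Sigma(\theta,s)u$, where $\Sigma$ is symmetric and smooth. Since $F$ is analytic in $a$,

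$$F=e^{w^\top\Sigma w/2}\,Gw,\qquad w=s-a,\tag{15}$$

for all $a$.

**Step 4: $\Sigma$ is positive definite and free of $s$.** The matrix $e^{-w^\top\Sigma w/2}\partial_sF$ is a polynomial in $w$, and it is symmetric and positive definite for all $w$. Its cubic part is $Gw\,q(w)^\top$, where $q_k(w)=\frac12w^\top(\partial_{s_k}\Sigma)w$. Positivity along $rw$, as $r\to\pm\infty$, forces

$$(v^\top Gw)\,(v^\top q(w))=0\qquad\text{for all }v,w.$$

Hence $q=0$, and $\Sigma$ does not depend on $s$.

The quadratic part is $Gw(\Sigma w)^\top$. As in Step 3 of Appendix B, it follows that $\Sigma=\rho G$ with $\rho(\theta,s)\ge0$. If $\rho=0$ at some point, then $F=G(s-a)$ there, which is unbounded for imaginary $a$. The Fourier transform of a finite measure is bounded, so $\rho>0$.

**Step 5: $\Sigma$ is free of $\theta$.** We now have $\nabla_sf=-\Sigma u$. Put $Z(\mu)=\int u\,\nabla_\theta g^\top d\mu$, which is symmetric by Step 2. Lemma 2 says that $(C+Z)(|\mu|I+\Sigma C)$ is symmetric. All its other terms are symmetric, so $Z\Sigma C$ is symmetric.

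Adding $\frac12(\delta_v+\delta_{-v})$ to $\mu$ leaves $Z$ unchanged and adds $vv^\top$ to $C$. Hence $Z\Sigma vv^\top$ is symmetric for all $v$, and $Z\Sigma$ is scalar by Lemma 1(a).

For $\mu=\delta_u+2\delta_{-u/2}$ we have $Z=\frac34u\,\nabla_\theta g(u)^\top$, which has rank at most one. So $Z\Sigma=0$, and since $\Sigma$ is invertible, $\nabla_\theta g=0$.

**Step 6: identifying the rule.** Equation (15) now reads

$$F=\rho(\theta,s)^{-1}\,\nabla_s\,e^{(s-a)^\top\Sigma(s-a)/2}.$$

Symmetry of $\partial_sF$ requires $\nabla_s\rho\parallel\Sigma(s-a)$ for every $a$, so $\nabla_s\rho=0$. Finally,

$$e^{(s-a)^\top\Sigma(s-a)/2}=\int e^{-s\cdot\epsilon}\,e^{a\cdot\epsilon}\,\mathcal N(0,\Sigma)(d\epsilon).$$

Uniqueness of Laplace transforms shows that the rule is equivalent to (8). ∎

## Appendix D: Proof of Theorem 3

We use a standard fact [15, Chapter 9]. Suppose a measure is not contained in a hyperplane and has an everywhere finite Laplace transform. Then the gradient of its cumulant function is a diffeomorphism from $\mathbb R^d$ onto the interior of the convex hull of its support. The inverse is the gradient of the Legendre transform. This applies to both $\nu$ and $L\nu$, with the same set $\Omega$.

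(a) Let $\eta=\nabla\Lambda^*(\theta)$, so that $\theta'$ has law $e^{\eta\cdot\theta'-\Lambda(\eta)}\nu(d\theta')$. Then

$$\ln R_L(\theta,s)=\Lambda^*(\theta)+\Lambda_L(\eta-s)-(\eta-s)\cdot\theta.$$

The minimum is attained at $\eta-s=\nabla\Lambda_L^*(\theta)$, which proves the claim.

(b) Multiplying $L$ by $e^{a\cdot\theta}$ changes the risk to $e^{a\cdot\theta}R_L(\theta,s-a)$, and so adds $a$ to the target. Hence

$$\omega(x,\theta)=\xi(x)+\omega_{e^{-\Psi}}(\theta).$$

Centring leaves $\xi(x)-\mathrm E_\theta\,\xi=\xi(x)-\nabla\Psi(\theta)$, which is the score.

(c) Fix $\theta$ and write $\omega=\omega_L(\theta)$. Let $Q\propto e^{-U}$, where

$$U(\epsilon)=\frac{|\epsilon|^2}{2\lambda^2}+\omega\cdot\epsilon-\ell(\theta+\epsilon).$$

The stationarity equation for $\omega$ is $\mathrm E_Q\,\epsilon=0$. The function $U$ is strongly convex with constant $\lambda^{-2}-\beta$, and $\nabla U$ grows at most quadratically. Integration by parts therefore gives $\mathrm E_Q\nabla U=0$ and $\mathrm E_Q[\epsilon\cdot\nabla U]=d$.

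The first identity yields $\omega=\mathrm E_Q\nabla\ell(\theta+\epsilon)$. The second yields

$$d=\mathrm E_Q\big[\epsilon\cdot(\nabla U(\epsilon)-\nabla U(0))\big]\ \ge\ (\lambda^{-2}-\beta)\,\mathrm E_Q|\epsilon|^2.$$

Using $\mathrm E_Q\,\epsilon=0$ once more,

$$|\omega-\nabla\ell(\theta)|=\Big|\mathrm E_Q\big[\nabla\ell(\theta+\epsilon)-\nabla\ell(\theta)-\nabla^2\ell(\theta)\,\epsilon\big]\Big|\le\frac M2\,\mathrm E_Q|\epsilon|^2.$$

Combining the last two displays proves (10). ∎
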